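# Symmetrization of random sets and fuzzy random variables by translations

Claude

*Autonomous unpublished manuscript*

## Abstract

A fuzzy random variable is F-symmetric when each value of its support function is symmetrically distributed about the corresponding value for a fixed fuzzy set. That notion underlies the theory of statistical depth for fuzzy data. We study which distributions of shapes it allows when the position is left free.

In dimension at most three, a random compact convex set can be randomly translated so as to be F-symmetric with respect to any convex set having its mean widths. We prove this when the random set takes finitely many values, and when its width is non-constant in every direction and its diameter is in $L\log L$. The second case extends to non-degenerate fuzzy random variables with finitely many membership grades, and $L\log L$ is optimal in dimensions two and three. In dimension four or more, except for two trivial choices of weights, most finite families of shapes (in the sense of Baire) admit no such translation.

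The threshold appears because all support functions on $\mathbb R^p$ are locally Fourier transforms of finite measures if and only if $p\le3$. We also answer, for $p\ge2$, a question of González-De La Fuente, Nieto-Reyes and Terán on the affine invariance of depth.

## 1. Introduction

H. Cramér and H. Wold [4] proved in 1936 that the distribution of a random vector is determined by its one-dimensional projections. In 1975, Tukey [17] used those projections to order multivariate data from the center outwards. For convex sets and fuzzy sets the support function plays their role, but each datum now has a shape as well as a position. Symmetry is hard to reconcile with a random shape. For instance, the normal fuzzy random variables of Puri and Ralescu [11] are random translates of a single fuzzy set, and the shortage of richer models is a recognized difficulty of the field [1].

González-De La Fuente, Nieto-Reyes and Terán [6] met this problem when they defined statistical depth for fuzzy sets, since a depth function must be maximal at a center of symmetry. They introduced F-symmetry and (mid, spr)-symmetry, and extended the Tukey depth. Later work includes a projection depth [7] and continuity results [8]. For random vectors, they deduced from the Cramér–Wold theorem that F-symmetry with respect to a point is central symmetry. What F-symmetry means for random shapes was left undetermined.

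Our main objective is to find out which shapes an F-symmetric variable can have. Given $\mathcal X$, we ask for a random vector $\xi$, possibly dependent on $\mathcal X$, such that $\mathcal X+\xi$ is F-symmetric. The widths of the center must be the expected widths of $\mathcal X$, so these must be finite. For random intervals that is sufficient, by a theorem of Rubin and Sellke [12]. For random compact convex sets in $\mathbb R^p$ we prove the following.

1. If $p\le3$, every convex set with the right widths is the center of some random translate. This holds for finitely many shapes. It also holds if no width is almost surely constant and the diameter is in $L\log L$, and in that form it extends to finitely many membership grades.
2. If $p=2$ or $3$, then $L\log L$ cannot be replaced by any moment condition of smaller order.
3. If $p\ge4$ and finitely many positive weights are fixed, one of them below $1/2$, then most families of shapes have no F-symmetric random translate.

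The same threshold governs the Cramér–Wold problem for a single shape in an unknown random position. Among such models, the projections always identify a typical convex set when $p\ge4$. When $p\le3$, they may fail to distinguish any two sets with equal widths. The positive results for $p\le3$ rest on an integrability theorem for the Fourier transform of an arbitrary support function in $\mathbb R^3$.

Besides [12], the closest probabilistic precedents are due to Ferguson [5] and Chen and Shepp [3]. They found Cauchy examples in which the centers of symmetry of linear combinations do not behave linearly. A threshold between dimensions three and four is known for embeddings of normed spaces in $L_0$ [9]. That result concerns the sign of a Fourier transform, whereas we need its integrability.

The paper is organized as follows. Section 2 fixes the notation. The analytic results are in Section 3. Section 4 deals with a single shape, Section 5 with random shapes and Section 6 with depth. The proofs are collected in Section 7, and Section 8 discusses what remains open.

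## 2. Preliminaries and notation

### 2.1. Fuzzy sets and widths

Let $\mathcal K_c(\mathbb R^p)$ be the space of non-empty compact convex sets with the Hausdorff metric $d_H$; see [14] for standard facts. A property holds for *most* elements of a complete metric space if it fails only on a meager set.

Let $\mathcal F_c(\mathbb R^p)$ be the class of fuzzy sets $A:\mathbb R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $0<\alpha\le1$, and closed support $A_0$ are in $\mathcal K_c(\mathbb R^p)$. The support function is
$$s_A(k,\alpha)=\max\{\langle k,x\rangle:x\in A_\alpha\},\qquad k\in\mathbb R^p.$$
Its odd and even parts in $k$ are denoted by $\operatorname{mid}_A$ and $\operatorname{spr}_A$. Sums are levelwise Minkowski sums. We identify a set with its indicator function and then omit $\alpha$.

The *widths* of $A$ are the non-negative numbers
$$w_A(k,\alpha,\beta)=s_A(k,\alpha)+s_A(-k,\beta).$$
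They are invariant under translations. We have $w_A=w_B$ if and only if $s_B-s_A$ is odd and independent of $\alpha$. A fuzzy set whose widths do not depend on $\alpha,\beta$ is a set.

### 2.2. Fuzzy random variables

A fuzzy random variable is an $\mathcal F_c(\mathbb R^p)$-valued map $\mathcal X$ whose levels are measurable. A *random set* is one with values in $\mathcal K_c(\mathbb R^p)$. When $s_{\mathcal X}$ is integrable, the Aumann mean $E\mathcal X$ is the fuzzy set with support function $Es_{\mathcal X}$.

**Definition 2.1** ([6]). $\mathcal X$ is *F-symmetric* with respect to $A$ if $(s_{\mathcal X}-s_A)(k,\alpha)$ is symmetric about $0$ for every $(k,\alpha)$. It is *(mid, spr)-symmetric* with respect to $A$ if the same is true of both $\operatorname{mid}_{\mathcal X}-\operatorname{mid}_A$ and $\operatorname{spr}_{\mathcal X}-\operatorname{spr}_A$.

**Definition 2.2.** A *random translate* of $\mathcal X$ is a variable $\mathcal X+\xi$, where $\xi$ is a random vector on a possibly enlarged probability space. No independence is required. We write $\mathcal X\approx\mathcal Y$ if $s_{\mathcal X}(k,\alpha)$ and $s_{\mathcal Y}(k,\alpha)$ are identically distributed for every $(k,\alpha)$.

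By homogeneity, $\mathcal X\approx\mathcal Y$ means $Ee^{is_{\mathcal X}}=Ee^{is_{\mathcal Y}}$, and F-symmetry means that $Ee^{i(s_{\mathcal X}-s_A)}$ is real. Adding the imaginary parts at $k$ and $-k$ shows that F-symmetry implies
$$E\big[\cos(\operatorname{mid}_{\mathcal X}-\operatorname{mid}_A)\,\sin(\operatorname{spr}_{\mathcal X}-\operatorname{spr}_A)\big]=0.\tag{1}$$

### 2.3. Fourier transforms of measures

Let $\mathcal B$ be the Banach algebra of transforms $\hat\mu(k)=\int e^{i\langle k,x\rangle}d\mu(x)$ of finite complex measures, normed by the total variation of $\mu$. The norm is invariant under invertible affine changes of $k$. A function is *locally in $\mathcal B$* at $k_0$ if it agrees near $k_0$ with an element of $\mathcal B$. Smooth functions have this property. By a partition of unity, a function having it at each point of a compact set agrees with an element of $\mathcal B$ near that set.

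Fix a smooth radial function $\chi$ equal to $1$ for $|k|\le1$ and to $0$ for $|k|\ge2$. Then $\psi=\chi-\chi(2\,\cdot)$ is supported in $\mathbb A=\{1/2\le|k|\le2\}$. We use three classical facts (see [13]).

**(B1)** If $f\in\mathcal B$ and $f(0)=0$, then $\|\chi(\cdot/\varepsilon)f\|\to0$ as $\varepsilon\to0$.

**(B2)** (Wiener–Lévy.) Let $f_1,\dots,f_n$ be locally in $\mathcal B$ at $k_0$, and let $G$ be real-analytic near $(f_1(k_0),\dots,f_n(k_0))\in\mathbb C^n$. Then $G(f_1,\dots,f_n)$ is locally in $\mathcal B$ at $k_0$.

**(B3)** If $f_n\to f$ locally uniformly and $\|f_n\|\le C$, then $f\in\mathcal B$ and $\|f\|\le C$.

Let $\mathcal W$ be the space of real, positively homogeneous functions $f$ of degree one with $\|f\|_{\mathcal W}:=\|\chi f\|<\infty$. By homogeneity, this is the same as being locally in $\mathcal B$ at $0$. The letter $C$ denotes constants that may change from line to line.

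## 3. Support functions as Fourier transforms

The following theorem makes no smoothness or symmetry assumption.

**Theorem 3.1.** There is an absolute constant $C$ such that, for $p\le3$ and every $K\in\mathcal K_c(\mathbb R^p)$,
$$\|s_K\|_{\mathcal W}\le C\max_{x\in K}|x|.$$

The fact that the Hessian of a convex function is a measure gives a bounded contribution from each dyadic range of frequencies, which is not enough. The proof gains a power by also bounding the determinant of the Hessian. The dimension cannot be increased.

**Proposition 3.2.** Let $p\ge4$. There exists $Y\in\mathcal K_c(\mathbb R^p)$ with $\operatorname{mid}_Y\notin\mathcal W$. There also exists $Z=-Z\in\mathcal K_c(\mathbb R^p)$ such that $s_Z$ is not locally in $\mathcal B$ at any point.

## 4. Random translates of a fuzzy set

We begin with data that all have the same shape. Here there is an exact criterion in every dimension.

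**Theorem 4.1.** For $A,B\in\mathcal F_c(\mathbb R^p)$ the following are equivalent.

1. Some random translate of $B$ is F-symmetric with respect to $A$.
2. Some random translate of $B$ is (mid, spr)-symmetric with respect to $A$.
3. $B+\xi\approx A+\eta$ for some random vectors $\xi,\eta$.
4. $w_A=w_B$ and $s_B-s_A\in\mathcal W$.

In that case $\eta$ can be chosen symmetric about $0$, with an everywhere positive density. If $p\le3$, these conditions are equivalent to $w_A=w_B$.

**Example 4.2.** A triangle $K$ and the hexagon $\frac12(K+(-K))$ have the same widths. Hence a population consisting only of translates of the triangle can be F-symmetric with respect to the hexagon.

Call $B$ *rigid* if the conditions of Theorem 4.1 hold only when $A$ is a translate of $B$. Random translates of a rigid $B$ behave like random vectors. By the Cramér–Wold theorem, $B+\xi\approx A+\eta$ then implies equality in distribution, and $B+\xi$ is F-symmetric only if $\xi$ is centrally symmetric.

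**Theorem 4.3.** If $p\le3$, a compact convex set is rigid if and only if its widths determine it up to translation; in particular, it must be centrally symmetric. If $p\ge4$, most compact convex sets are rigid.

## 5. Symmetry for random shapes

There is one constraint that no translation can remove.

**Proposition 5.1.** If $\mathcal X\approx\mathcal Y$, then $Ew_{\mathcal X}=Ew_{\mathcal Y}$. If $\mathcal X$ is F-symmetric with respect to $A$, then $Ew_{\mathcal X}=w_A$, and so $E\operatorname{diam}\mathcal X_0<\infty$.

We say that $\mathcal X$ has *finitely many grades* if all its non-zero membership values lie in a fixed set $\{\alpha_1<\dots<\alpha_N=1\}$. In each direction $u\ne0$, its levels project onto nested intervals with endpoints
$$-s_{\mathcal X}(-u,\alpha_1)\le\dots\le-s_{\mathcal X}(-u,\alpha_N)\le s_{\mathcal X}(u,\alpha_N)\le\dots\le s_{\mathcal X}(u,\alpha_1).$$

**Definition 5.2.** Such a variable is *non-degenerate* if, for every $u\ne0$, the $2N-1$ distances between consecutive endpoints satisfy no non-trivial affine relation almost surely.

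For a random set, this says that no width is almost surely constant. We can now state the main result.

**Theorem 5.3.** Let $p\le3$. Assume that either

- (a) $\mathcal X$ is a random set taking finitely many values, or
- (b) $\mathcal X$ has finitely many grades, is non-degenerate, and $E[\operatorname{diam}\mathcal X_0\,\log(1+\operatorname{diam}\mathcal X_0)]<\infty$.

Then, for $A\in\mathcal F_c(\mathbb R^p)$, the following are equivalent.

1. $w_A=Ew_{\mathcal X}$.
2. Some random translate of $\mathcal X$ is F-symmetric with respect to $A$.
3. $\mathcal X+\xi\approx A+\eta$ for some $\xi$ and some $\eta$ symmetric about $0$.

Moreover, such an $A$ exists, and $\xi$ can be chosen with an everywhere positive conditional density given $\mathcal X$.

In particular, for $p\le3$ there are F-symmetric random sets whose distribution has full support in $\mathcal K_c(\mathbb R^p)$.

The next results examine the assumptions, starting with the dimension. A constant set is already F-symmetric, and so is a random set with two equally likely values. The following theorem covers every other choice of finitely many weights.

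**Theorem 5.4.** Let $p\ge4$ and let $\pi_1,\dots,\pi_N>0$ have sum $1$, with $\pi_1<1/2$. For most $(K_1,\dots,K_N)\in\mathcal K_c(\mathbb R^p)^N$, a random set taking the value $K_j$ with probability $\pi_j$ has no F-symmetric random translate.

Rubin and Sellke [12] proved that every real distribution with mean zero is that of a sum of two symmetric variables. Applied to the centered length, this symmetrizes every random interval of integrable length. From the plane onwards the logarithm is needed.

**Theorem 5.5.** Let $p\ge2$ and let $\Phi\ge0$ satisfy $\Phi(t)=o(t\log t)$ as $t\to\infty$. There is a non-degenerate random set $\Gamma$, with $E\operatorname{diam}\Gamma<\infty$ and $E\Phi(\operatorname{diam}\Gamma)<\infty$, that has no F-symmetric random translate.

**Example 5.6.** Non-degeneracy cannot be dropped from (b), however many moments are assumed. Let $a$ take the values $n!$, $n\ge1$, each with positive probability, with $Ea<\infty$. Let $\Gamma$ be the rhombus with vertices $(\pm a,0)$ and $(0,\pm1)$. Only its vertical width is constant.

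Put $d_n=E(a/n!-1)_+$. Then $d_n\ge nP(a>n!)>0$ and $d_n\to0$. Suppose that $\Gamma+\xi$ is F-symmetric with respect to $A$. At $k=t(1/n!,1)$ with $t>0$, Proposition 5.1 gives $\operatorname{spr}_\Gamma-\operatorname{spr}_A=-td_n$ on the event $\{a\le n!\}$. By (1),
$$|\sin(td_n)|\,\big|E[\cos(\langle\xi,k\rangle-\operatorname{mid}_A(k));\,a\le n!]\big|\le d_n/n.$$
For a small fixed $t$, the expectation exceeds $1/2$ for all large $n$. Dividing by $d_n$ and letting $n\to\infty$ gives $t/2\le0$, a contradiction.

**Example 5.7.** Case (a) does not extend to arbitrary fuzzy values. Let $\mathcal X$ be the triangular fuzzy number $(1-|x|)_+$ with probability $1/3$, and $\{0\}$ otherwise. If $\mathcal X+\xi$ is F-symmetric, its center is $E\mathcal X+c$ for some $c\in\mathbb R$, by Proposition 5.1. Let $c_1(t),c_2(t)$ be the conditional means of $\cos(t(\xi-c))$ given the two values. For small $t>0$, (1) becomes
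$$c_1(t)\cos((1-\alpha)t/3)=c_2(t)\qquad\text{for all }\alpha<1.$$
That is impossible, since $c_1(t)\ne0$.

For the other notion of symmetry, random sets need no further assumption.

**Proposition 5.8.** Let $p\le3$. A random set $\Gamma$ has a random translate that is (mid, spr)-symmetric with respect to $K\in\mathcal K_c(\mathbb R^p)$ if and only if $w_\Gamma(u)$ is symmetric about $w_K(u)$ for every $u$.

## 6. Consequences for statistical depth

The Tukey depth of [6] is
$$D_{FT}(U;\mathcal X)=\inf_{|u|=1,\ \alpha}\min\big\{P(s_{\mathcal X}(u,\alpha)\le s_U(u,\alpha)),\ P(s_{\mathcal X}(u,\alpha)\ge s_U(u,\alpha))\big\}.$$
Both definitions of depth in [6], semilinear and geometric, contain the following properties.

**(P1)** $D(M\cdot U+B;M\cdot\mathcal X+B)=D(U;\mathcal X)$ for all non-singular matrices $M$ and fuzzy sets $B$.

**(P2)** A center of symmetry of $\mathcal X$ maximizes $D(\cdot;\mathcal X)$.

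We understand P2 with F-symmetry. The remaining properties concern the monotonicity and decay of $D(\cdot;\mathcal X)$ for fixed $\mathcal X$. By [6, Theorem 6.6], $D_{FT}$ is a semilinear depth, and a geometric depth for the $L^r$ distances $\rho_r$ between support functions, $1<r<\infty$.

**Corollary 6.1.** Let $p\le3$ and let each of $\mathcal X,\mathcal Y$ satisfy (a) or (b) in Theorem 5.3. They have random translates with $\mathcal X+\xi\approx\mathcal Y+\xi'$ if and only if $Ew_{\mathcal X}=Ew_{\mathcal Y}$. Such translates have the same Tukey depth function.

**Example 6.2.** A uniformly oriented unit segment in the plane has mean width $2/\pi$ in each direction. So populations of such segments, of discs of that width, and of Reuleaux triangles of that width can be positioned to have identical Tukey depths. All three can be made F-symmetric with respect to the disc, which is then a deepest element for every depth satisfying P2.

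The final paragraph of [6] asks about the effect of restricting $B$ in P1 to points. We call the restricted property *weak P1*.

**Theorem 6.3.** Let $p\ge2$.

1. The function $D^*(U;\mathcal X)=D_{FT}(U;\mathcal X)\sup_VD_{FT}(V;\mathcal X)$ satisfies weak P1 but not P1. It has all the other properties of a semilinear depth, and of a geometric depth for $\rho_r$, $1<r<\infty$.
2. No map $\Theta$ from all fuzzy random variables to $\mathcal F_c(\mathbb R^p)$ both returns the center of every F-symmetric variable and satisfies $\Theta(\mathcal X+B)=\Theta(\mathcal X)+B$ for all $\mathcal X$ and $B$.

## 7. Proofs

**Proof of Theorem 3.1.** Restricting an element of $\mathcal B$ to a subspace does not increase its norm. So we may take $p=3$ and $K$ inside the unit ball. Write $k=(k',k_3)$.

*Step I. Reduction to the plane.* Since $\chi s_K=\sum_{n\ge0}2^{-n}(\psi s_K)(2^n\cdot)$, it suffices to bound $\|\psi s_K\|$. By a finite partition of unity and rotations, we may replace $\psi$ by a smooth $\psi_0$ supported in $\mathbb A\cap\{|k'|<k_3/2\}$.

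Fix $\theta\in C_c^\infty(0,\infty)$ with $\theta(t)=t$ on $[1/4,2]$. Fix a smooth $\zeta$ on $\mathbb R^2$, supported in the unit disc and equal to $1$ for $|y|\le1/2$. For $\varphi$ supported in the unit disc, set $T\varphi(k)=\theta(k_3)\varphi(k'/k_3)$. Then $\psi_0s_K=\psi_0T(\zeta H)$, where $H(y)=s_K((y,1))$.

It is therefore enough to prove $\int|\widehat{T(\zeta H)}|\le C$ for convex $1$-Lipschitz functions $H$ on $\mathbb R^2$ with $|H(0)|\le2$. By mollification and (B3), we may assume that $H$ is smooth.

*Step II. Three estimates.* We have
$$\widehat{T\varphi}(x)=\int\varphi(y)\int t^2\theta(t)\,e^{it(\langle x',y\rangle+x_3)}\,dt\,dy.\tag{2}$$
Where $|x_3|\ge2|x'|$, this is at most $C\|\varphi\|_1(1+|x|)^{-4}$ in modulus. Apart from a bounded set, the rest of $\mathbb R^3$ is covered by the regions $\{\lambda\le|x'|\le2\lambda,\ |x_3|\le4\lambda\}$ with $\lambda=1,2,4,\dots$. Let $I_\lambda(\varphi)$ be the integral of $|\widehat{T\varphi}|$ over such a region. The theorem will follow from
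$$I_\lambda(\zeta H)\le C\lambda^{-1/16}.\tag{3}$$

The Cauchy–Schwarz inequality and Plancherel's theorem give
$$I_\lambda(\varphi)\le C\lambda^{3/2}\|\varphi\|_2,\qquad I_\lambda(\varphi)\le C\lambda^{-1/2}\|\varphi\|_{W^{2,2}}.\tag{4}$$
In any orthonormal coordinates of $\mathbb R^2$, two integrations by parts in (2) give
$$x_j^2\int|\widehat{T\varphi}(x)|\,dx_3\le\|\hat\theta\|_1\|\partial_{jj}\varphi\|_1,\qquad j=1,2.$$
Since $\int_0^{2\pi}\min(a/\cos^2\vartheta,\,b/\sin^2\vartheta)\,d\vartheta=8\sqrt{ab}$, integration in polar coordinates yields
$$I_\lambda(\varphi)\le C\big(\|\partial_{11}\varphi\|_1\|\partial_{22}\varphi\|_1\big)^{1/2}.\tag{5}$$

*Step III. Averaged Hessians.* Put
$$\delta=\lambda^{-7/8},\qquad r=\lambda^{-3/4},\qquad\tau=\lambda^{1/8}.$$
Write $\zeta=\sum_c\zeta_c$ over $c\in r\mathbb Z^2$ with $|c|\le2$, where $\zeta_c$ is supported in the disc $B(c,r)$ and $|\nabla^j\zeta_c|\le Cr^{-j}$ for $j\le2$. Let $a_c\ge b_c\ge0$ be the eigenvalues of $M_c=\int_{B(c,2r)}D^2H$. We claim that
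$$\sum_ca_c\le C,\qquad\sum_ca_cb_c\le Cr^2.\tag{6}$$
The first bound follows from bounded overlap and $\int_{B(0,4)}\Delta H\le C$.

For the second, let $\tilde H(y)$ be the average of $H$ over $B(y,3r)$. On the square of side $r$ centered at $c$ we have $D^2\tilde H\ge M_c/(9\pi r^2)$ as quadratic forms. Hence $\sum a_cb_c\le Cr^2\int\det D^2\tilde H$. As $\tilde H$ is convex and $1$-Lipschitz, the last integral is the area of the range of $\nabla\tilde H$, which is at most $\pi$.

*Step IV. Decomposition.* Let $\kappa$ be a smooth radial probability density supported in the unit disc. Let $H_\delta$ be the convolution of $H$ with $\delta^{-2}\kappa(\cdot/\delta)$. Its Hessian is bounded by $C/\delta$ and has bounded integral over the unit disc. Thus $\|\zeta H_\delta\|_{W^{2,2}}\le C\delta^{-1/2}$ and, by (4),
$$I_\lambda(\zeta H_\delta)\le C(\lambda\delta)^{-1/2}=C\lambda^{-1/16}.$$

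It remains to treat $G=H_\delta-H$. Let $V=(2\pi)^{-1}(\kappa*\log|\cdot|-\log|\cdot|)$. By the mean value property, $V$ vanishes outside the unit disc. Also $V\in L^2$, $\nabla V\in L^1$ and $G=V(\cdot/\delta)*\Delta H$. As $\delta\le r$, Young's inequality gives, with norms taken over $B(c,r)$,
$$\|G\|_2\le C\delta a_c,\qquad\|G\|_1\le C\delta^2a_c,\qquad\|\nabla G\|_1\le C\delta a_c.\tag{7}$$

Let $G'$ be the sum of the terms $\zeta_cG$ with $a_c\le\tau r^2$. Bounded overlap, (6) and (7) give $\|G'\|_2^2\le C\delta^2\tau r^2$. By (4),
$$I_\lambda(G')\le C\lambda^{3/2}\delta r\sqrt\tau=C\lambda^{-1/16}.$$

By (6), at most $C/(\tau r^2)$ indices remain. For each of them use coordinates that diagonalize $M_c$. Since $\partial_{jj}H\ge0$, the $L^1$ norms of $\partial_{11}G$ and $\partial_{22}G$ on $B(c,r)$ are at most $2a_c$ and $2b_c$. Together with (7), this gives
$$\|\partial_{11}(\zeta_cG)\|_1\le Ca_c,\qquad\|\partial_{22}(\zeta_cG)\|_1\le C(b_c+a_c\delta/r).$$
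By (5), (6) and the Cauchy–Schwarz inequality, the remaining indices contribute at most
$$C\sum\Big(\sqrt{a_cb_c}+a_c\sqrt{\delta/r}\Big)\le C\Big(\tau^{-1/2}+\sqrt{\delta/r}\Big)\le C\lambda^{-1/16}.$$
This proves (3). ∎

**Proof of Proposition 3.2.** We use the smoothness of radial transforms, which goes back to Schoenberg [15]. Suppose that $g(y)=\max(|y|,1)$ on $\mathbb R^3$ is locally in $\mathcal B$ at a point of the unit sphere. By rotation this holds at all such points, so $g$ agrees with some $\hat\mu$ near the sphere. Averaging over rotations, for $t$ near $1$,
$$\max(t,1)=\int\frac{\sin(t|x|)}{t|x|}\,d\mu(x).$$
The derivative of the integrand is bounded by $2/t$. So the right side is differentiable at $1$, while the left side is not.

Now write $k'=(k_1,k_2,k_3)$. By restriction to an affine subspace, $\max(|k'|,k_4)$ is not locally in $\mathcal B$ at $e_1+e_4$. It is the support function of a cone $Y$ over a three-dimensional ball, and $s_Y(-k)$ is smooth near that point. Hence $\operatorname{mid}_Y\notin\mathcal W$. Rotating $Y+(-Y)$ gives, for each $k_0\ne0$, an origin-symmetric set $Z_{k_0}$ whose support function is not locally in $\mathcal B$ at $k_0$.

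For each ball with rational radius and rational center $k_0\ne0$, choose a smooth $\beta$ supported in it and equal to $1$ near $k_0$. In the complete space of origin-symmetric sets, $\{Z:\|\beta s_Z\|\le n\}$ is closed by (B3). It has empty interior, since it cannot contain both $Z$ and $Z+\varepsilon Z_{k_0}$. Baire's theorem gives a set $Z$ outside all these countably many sets. ∎

The next lemma turns identities near the origin into probability measures.

**Lemma 7.1.** Let $q_1,\dots,q_L$ be locally in $\mathcal B$ at $0$, with $q_l(0)=0$ and $q_l(-k)=\overline{q_l(k)}$. For every small $\varepsilon>0$ there is a symmetric probability measure $\nu$, with an everywhere positive density and with $\hat\nu$ supported in $\{|k|\le\varepsilon\}$, having the following property. For each $b\in[-1,1]^L$, the function $\hat\nu\,(1+\sum b_lq_l)$ is the transform of an absolutely continuous probability measure $\mu_b\ge\nu/2$.

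*Proof.* Write $\chi(\cdot/\varepsilon)q_l=\hat Q_l$. The measures $Q_l$ are real and have total mass $0$. Let $W$ be the sum of $2\sum|Q_l|$ and its reflection in the origin. By (B1), its mass $\|W\|$ is less than $1$ for small $\varepsilon$.

Let $g$ be an even, everywhere positive probability density with $\hat g$ smooth and supported in $\{|k|\le\varepsilon\}$. For instance, normalize $\hat\beta^2*\hat\beta^2$, where $\beta$ is an even real bump function with small support. Set
$$\nu=(1-\|W\|)\;g*\sum_{n\ge0}W^{*n},\qquad\mu_b=\nu+\nu*\sum_lb_lQ_l.$$
Since $\nu*W\le\nu$, we have $|\mu_b-\nu|\le\nu/2$. The transform of $\mu_b$ is as claimed, because $\hat Q_l=q_l$ on the support of $\hat\nu$. ∎

**Proof of Theorem 4.1.** Put $f=s_B-s_A$, and denote the laws of $\xi,\eta$ by $\mu,\nu$.

Condition 1 says that $\langle\xi,k\rangle$ is symmetric about $-f(k,\alpha)$. A real random variable has at most one center of symmetry, so $f$ is odd and independent of $\alpha$. Then the spreads agree and 2 holds. Conversely, 2 forces the spreads to agree, and so gives 1.

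Under 1, the function $\hat\mu e^{if}$ is real, hence positive near $0$. There $f=-\operatorname{Im}\log\hat\mu$, and 4 follows from (B2). Under 3 we have $\hat\mu e^{if}=\hat\nu$, so $f=\operatorname{Im}\log(\hat\nu/\hat\mu)$ near $0$. This gives 4 again.

Assume 4. Lemma 7.1, applied to $q_1=e^{-if}-1$, gives probability measures with $\hat\mu_1e^{if}=\hat\nu$. This proves 3 with $\eta$ as stated, and therefore 1. The last assertion follows from Theorem 3.1. ∎

The following lemma uses Shephard's method of edge ratios [16].

**Lemma 7.2.** Let $p\ge4$ and let $P$ be a $p$-dimensional polytope any $p+1$ of whose vertices are affinely independent. Every $L\in\mathcal K_c(\mathbb R^p)$ with $w_L=w_P$ is a translate of $aP+(1-a)(-P)$ for some $a\in[0,1]$.

*Proof.* The set $L$ is a Minkowski summand of $S=P+(-P)=L+(-L)$. So it is a polytope, and each vertex $v$ of $S$ determines a vertex $\ell(v)$ of $L$. Along each edge $[v,v']$ of $S$ we have $\ell(v')-\ell(v)=c\,(v'-v)$ for some ratio $c\ge0$. These vectors sum to zero around each two-dimensional face. Hence the ratios agree on the three edges of a triangle, and on opposite edges of a parallelogram.

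The face of $S$ with outer normal $u$ is $F+(-F')$, where $F,F'$ are the disjoint faces of $P$ with outer normals $u,-u$. Any five vertices of $P$ are affinely independent. So the two-dimensional faces of $P$ are triangles, and no edge of $P$ is parallel to an edge or triangle disjoint from it. It follows that each edge of $S$ is an edge of $P$ or of $-P$ plus a vertex of the other. Likewise, each two-dimensional face of $S$ is a triangle plus a vertex, or a sum of two edges.

Fix an edge $e$ of $P$. Its normal cone is subdivided by the normal cones of the edges of $S$ arising from $e$. A generic path in its relative interior passes between these cells through cones of dimension $p-2$, which correspond to parallelograms. Thus all these edges have one ratio $c(e)$.

A generic normal of a triangle of $P$ exposes a translate of that triangle in $S$, so $c(e)$ is the same for its three edges. Any two edges of $P$ are joined by a chain of triangles sharing edges. Therefore $c(e)$ is a constant $a$. In the same way, the edges arising from $-P$ have a constant ratio $b$. The graph of $S$ is connected, so $L$ is a translate of $aP+b(-P)$. Comparing widths gives $a+b=1$. ∎

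**Proof of Theorem 4.3.** The case $p\le3$ follows from Theorem 4.1, since $w_{-K}=w_K$.

Let $p\ge4$. Recall that the Steiner point $\operatorname{st}(K)\in K$ is continuous, Minkowski linear and odd. Let $\mathcal R_n$ consist of those $K$ for which some $L$ satisfies
$$w_L=w_K,\quad\operatorname{st}(L)=\operatorname{st}(K),\quad d_H(K,L)\ge1/n,\quad\|s_K-s_L\|_{\mathcal W}\le n.$$
Every non-rigid set lies in some $\mathcal R_n$. Each $\mathcal R_n$ is closed, by Blaschke's selection theorem and (B3). We show that its interior is empty.

Write $m_K=\operatorname{mid}_{K-\operatorname{st}(K)}$. With $Y$ as in Proposition 3.2, $m_K$ and $m_{K+\varepsilon Y}$ cannot both lie in $\mathcal W$. So the sets $K$ with $m_K\notin\mathcal W$ are dense. Approximate such a $K$ by polytopes $P_i$ as in Lemma 7.2. By (B3), $\|m_{P_i}\|_{\mathcal W}\to\infty$.

If $P_i\in\mathcal R_n$, the lemma shows that the corresponding $s_{P_i}-s_L$ is a scalar multiple of $m_{P_i}$. Then $\|m_{P_i}\|_{\mathcal W}\le n^2\max_{|u|=1}|m_{P_i}(u)|$, and the right side is bounded in $i$. Hence $P_i\notin\mathcal R_n$ for large $i$. ∎

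**Proof of Proposition 5.1.** Put $U=-s_{\mathcal X}(-k,\beta)$ and $V=s_{\mathcal X}(k,\alpha)$, so that $U\le V$. Let $t_n$ denote truncation to $[-n,n]$. By monotone convergence,
$$E(V-U)=\lim_n\,[Et_n(V)-Et_n(U)],$$
which depends only on the two marginal laws.

If $V=v+\epsilon$ with $\epsilon$ symmetric, then $Et_n(V)=\frac12E[t_n(v+\epsilon)+t_n(v-\epsilon)]$. The integrand is bounded by $2|v|$, so $Et_n(V)\to v$. The same applies to $U$, and $Ew_{\mathcal X}=w_A$ follows. Finally, the diameter is at most the sum of the widths in the coordinate directions. ∎

**Proof of Theorem 5.3.** Clearly 3 implies 2, and 2 implies 1 by Proposition 5.1. Subtracting the Steiner point of $\mathcal X_1$, we may assume $0\in\mathcal X_1$. Then $E\mathcal X$ exists and satisfies 1. It remains to prove that 1 implies 3.

*Case (a).* Let $\mathcal X$ take the value $K_j$ with probability $\pi_j$. By 1, $A$ is a set. Let $m_j$ and $\sigma_j$ be the odd and even parts of $s_{K_j}-s_A$. They belong to $\mathcal W$ by Theorem 3.1, and $\sum\pi_j\sigma_j=0$. Near the origin define
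$$1+q_j=e^{-im_j}\,\frac{\sigma_j}{\sin\sigma_j}\,\Big(\sum_l\pi_l\sigma_l\cot\sigma_l\Big)^{-1}.$$
The functions $t/\sin t$ and $t\cot t$ are even and analytic at $0$, with value $1$. By (B2), the $q_j$ satisfy the assumptions of Lemma 7.1. Since $e^{it}\,t/\sin t=t\cot t+it$,
$$\sum_j\pi_j(1+q_j)\,e^{i(m_j+\sigma_j)}=1\quad\text{near }0.$$
Take $\varepsilon$ in the lemma so small that this holds for $|k|\le\varepsilon$. Given $\mathcal X=K_j$, let $\xi$ have characteristic function $\hat\nu(1+q_j)$. Then $Ee^{is_{\mathcal X+\xi}}=\hat\nu e^{is_A}$ everywhere, as required.

*Case (b), Step I. A linear system.* First take $A=E\mathcal X$. For $1\le j\le N$ put
$$f_j(k)=(s_{\mathcal X}-s_A)(k,\alpha_j),\qquad f_{N+j}(k)=-f_j(-k).$$
Let $R=1+\operatorname{diam}\mathcal X_0+E\operatorname{diam}\mathcal X_0$. Then $Ef_j=0$, and $\|f_j\|_{\mathcal W}\le CR$ by Theorem 3.1. Fix a smooth even characteristic function $\gamma$ supported in the unit ball, and set $F_j(k)=\gamma(Rk)e^{if_j(k)}$.

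We will find random variables $b_1,\dots,b_L$ with values in $[-1,1]$, and non-random functions $q_l$ as in Lemma 7.1, such that near the origin
$$\sum_{l=1}^Lq_l\,E[b_lF_j]=1-EF_j,\qquad j=1,\dots,2N.\tag{8}$$
This suffices. Indeed, conditionally on the original probability space, let $\xi$ have characteristic function $\gamma(Rk)\,\hat\nu(k)\,(1+\sum b_lq_l(k))$. Then $Ee^{i(\langle\xi,k\rangle+f_j(k))}=\hat\nu(k)$ for all $k$ and $j$. This is 3, because the grades $\alpha_j$ account for all levels of $\mathcal X$ and $A$.

*Step II. Rescaling.* Let $\mathcal B_0$ be the algebra of restrictions of $\mathcal B$ to $\mathbb A$, with the quotient norm $\|\cdot\|_0$. It is a quotient of $L^1$, hence separable, and point evaluations separate its elements. So the expectations below are Bochner integrals in $\mathcal B_0$. For $0<t\le1$ we have
$$\|F_j(t\,\cdot)-1-itf_j\|_0\le CRt\min(1,Rt).\tag{9}$$
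If $Rt\ge2$, this holds because $F_j(t\,\cdot)$ vanishes on $\mathbb A$. If $Rt<2$, it follows from the exponential series and $\|\gamma(Rt\,\cdot)-1\|_0\le C(Rt)^2$.

Put $\Delta(t)=E[R\min(1,Rt)]$. The moment assumption gives
$$\sum_{n\ge0}\Delta(2^{-n})\le CE[R(1+\log R)]<\infty.\tag{10}$$

Evaluate (8) at $tk$ with $k\in\mathbb A$. For each $j\ge2$, subtract the first equation from the $j$-th and divide by $it$. We obtain an equivalent system $M_t\,q(t\,\cdot)=y_t$ over $\mathcal B_0$. By (9) and $Ef_j=0$, we have $\|y_t\|_0\le C\Delta(t)$. Moreover $M_t\to M$ in $\mathcal B_0$ as $t\to0$, where
$$M_{1l}=Eb_l,\qquad M_{jl}=E[b_l(f_j-f_1)]\quad(j\ge2).$$

*Step III. Solution.* By non-degeneracy, for each $k\in\mathbb A$ the real random variables
$$1,\quad f_2(k)-f_1(k),\quad\dots,\quad f_{2N}(k)-f_1(k)$$
are linearly independent in $L^1$. Hence finitely many $b_l$ can be chosen so that $M$ has rank $2N$ at $k$, and therefore near $k$. By compactness, one finite family works throughout $\mathbb A$.

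Then $\det(MM^{\mathsf T})$ has no zeros on $\mathbb A$, and by (B2) it is invertible in $\mathcal B_0$. So $M$ has a right inverse $M^+$ over $\mathcal B_0$. Since $M_tM^+\to I$, the matrices $M_t$ have uniformly bounded right inverses for small $t$. For $t=2^{-n}$ and $n\ge n_0$, the system thus has a solution $q^{(n)}$ with $\|q^{(n)}\|_0\le C\Delta(2^{-n})$. Define
$$q(k)=\sum_{n\ge n_0}\psi(2^nk)\,q^{(n)}(2^nk).$$
By (10) the series converges in $\mathcal B$, and $q(0)=0$. The coefficients $\psi(2^nk)$ sum to $1$ for $0<|k|\le2^{-n_0}$, so $q$ solves (8) near the origin. Since $\overline{F_j(-k)}=F_{N+j}(k)$, the function $\overline{q(-k)}$ is also a solution. The average of the two satisfies the assumptions of Lemma 7.1.

*Step IV. Other centers.* We have shown $\mathcal X+\xi\approx E\mathcal X+\eta$. If $A$ satisfies 1, Theorem 4.1 gives $E\mathcal X+\xi'\approx A+\eta'$ with $\eta'$ symmetric. Taking $\xi',\eta'$ independent of everything else,
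$$\mathcal X+\xi+\xi'\approx E\mathcal X+\eta+\xi'\approx A+\eta+\eta'.$$
In both cases, the conditional law of the translation has a convolution factor $\mu_b\ge\nu/2$, so it has a positive density. ∎

**Proof of Theorem 5.4.** Let $\mathcal E_n$ be the set of tuples for which there are a compact convex set $K\subset\{|x|\le n\}$ and positive measures $\mu_j$ of mass at most $1$ such that $w_K=\sum\pi_jw_{K_j}$, $\mu_1\{|x|\le n\}\ge1/2$ and
$$\operatorname{Im}\sum_j\pi_j\hat\mu_j\,e^{i(s_{K_j}-s_K)}=0\quad\text{on }\mathbb R^p.\tag{11}$$
A tuple with an F-symmetric random translate lies in some $\mathcal E_n$: take the conditional laws of the translation and use Proposition 5.1.

The set $\mathcal E_n$ is closed. Along a convergent sequence of tuples, pass to a subsequence on which the sets $K$ converge and the measures converge vaguely. The transforms then converge weak* in $L^\infty$, and the exponentials converge locally uniformly. So (11) holds in the limit almost everywhere, and by continuity everywhere. The other conditions also pass to the limit.

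Let $Z$ be as in Proposition 3.2. The tuples $(L_1+\varepsilon Z,L_2,\dots,L_N)$, with $\varepsilon>0$ and each $s_{L_j}$ smooth outside the origin, are dense. We show that none of them lies in $\mathcal E_n$.

Suppose that one does. Put $z_j=\pi_j\hat\mu_je^{i\operatorname{mid}_{K_j}}$, $\sigma_j=\operatorname{spr}_{K_j}$ and $\bar\sigma=\sum\pi_j\sigma_j$. By (11) at $k$ and $-k$, both functions $e^{-i\operatorname{mid}_K}\sum_jz_je^{\pm i(\sigma_j-\bar\sigma)}$ are real. Multiplying one by the conjugate of the other gives
$$\operatorname{Im}\sum_{j,l}z_j\bar z_l\,e^{i(\sigma_j+\sigma_l-2\bar\sigma)}=0.$$
Isolating the dependence on $\sigma_1$, this reads $G(k,\sigma_1(k))=0$, where
$$G(k,y)=\operatorname{Im}\big[c_1(k)e^{i(2-2\pi_1)y}+c_2(k)e^{i(1-2\pi_1)y}+c_3(k)e^{-2i\pi_1y}\big].$$
The coefficients involve only the $z_j$ and $\sigma_2,\dots,\sigma_N$. So they are locally in $\mathcal B$ outside the origin. Also $|c_1|=|z_1|^2>0$ on a punctured neighborhood $U$ of $0$.

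Since $\pi_1<1/2$, the first frequency is strictly larger in modulus than the other two. Hence $G(k,\cdot)$ is a non-zero analytic function for each $k\in U$. Let $d\ge1$ be the least integer such that $\partial_y^dG(k_0,\sigma_1(k_0))\ne0$ for some $k_0\in U$. Then $\partial_y^{d-1}G(k,\sigma_1(k))=0$ throughout $U$.

By the implicit function theorem and continuity, near $k_0$ the function $\sigma_1$ is a real-analytic function of $(c_1,c_2,c_3)$. By (B2), $\sigma_1=\operatorname{spr}_{L_1}+\varepsilon s_Z$ is locally in $\mathcal B$ at $k_0$. This contradicts the choice of $Z$. ∎

**Proof of Theorem 5.5.** Let $du$ be the uniform probability on the unit sphere. Take pairwise non-parallel unit vectors $v_n$, and put $g_0(k)=|k|$ and $g_n(k)=|\langle v_n,k\rangle|$. These functions are linearly independent, as their singularities show. For $n\ge1$ choose a continuous $\Omega_n$ on the sphere with
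$$\int\Omega_ng_n\,du=1,\qquad\int\Omega_ng_j\,du=0\quad(0\le j<n).$$

Set $R_0=1$ and $\delta_n=nR_{n-1}^2\|\Omega_n\|_\infty/\log R_n$. Recursively, choose $R_n\ge2R_{n-1}$ so large that
$$\delta_n\le2^{-n-1},\qquad\frac{\delta_n\Phi(2R_n)}{R_n}\le2^{-n},\qquad\|\Omega_j\|_\infty\,\delta_n\le2^{j-n-1}\delta_j\quad(1\le j<n).$$
The second requirement can be met because $\Phi(t)=o(t\log t)$.

Let $\Gamma$ be the segment $[-R_nv_n,R_nv_n]$ with probability $\delta_n/R_n$. Split the remaining probability, say $2\delta_0$, equally between $\{0\}$ and the unit ball. Then $\Gamma$ is non-degenerate and has the stated moments. Its mean has support function $\bar s=\sum_{j\ge0}\delta_jg_j\le g_0$.

Suppose that $\Gamma+\xi$ is F-symmetric with respect to $K$. After a fixed translation, $0\in K$. By Proposition 5.1, $\operatorname{spr}_K=\bar s$, and so $|\operatorname{mid}_K|\le\bar s$. Let $G_n$ be the event that $\Gamma$ is not a segment of index at least $n$. Its complement has probability at most $1/R_n$, and on $G_n$ we have $|s_\Gamma-\bar s|\le R_{n-1}|k|$. From (1) and $|\cos(a-m)\sin b-b\cos a|\le|mb|+b^2$,
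$$\big|E[\cos\langle\xi,k\rangle\,(s_\Gamma-\bar s)(k);\,G_n]\big|\le R_n^{-1}+2R_{n-1}^2|k|^2.\tag{12}$$
Define
$$J_n(x,f)=\int_{1/R_n}^1\int\cos(t\langle x,u\rangle)\,f(u)\,du\,\frac{dt}t.$$
Putting $k=tu$ in (12) and integrating against $\Omega_n(u)t^{-2}$, we get
$$\big|E[J_n(\xi,\Omega_n(s_\Gamma-\bar s));\,G_n]\big|\le3R_{n-1}^2\|\Omega_n\|_\infty.\tag{13}$$

We now use the classical bound for truncated singular integrals [2]. For $a,b>0$ we have $|\int_\varepsilon^1(\cos at-\cos bt)\,dt/t|\le2|\log(a/b)|$. Take $a=|\langle x,u\rangle|$ and $b=|x|$. The logarithm is integrable on the sphere, so
$$\Big|J_n(x,f)-J_n(x,1)\int f\,du\Big|\le C\|f\|_\infty,$$
with $C$ depending only on $p$. On $G_n$,
$$\int\Omega_n(s_\Gamma-\bar s)\,du=-\delta_n-\sum_{j>n}\delta_j\int\Omega_ng_j\,du.$$
This number is non-random and has modulus at least $\delta_n/2$. Thus (13) gives
$$\delta_n\,\big|E[J_n(\xi,1);\,G_n]\big|\le CR_{n-1}^2\|\Omega_n\|_\infty.$$
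Since $P(G_n)\to1$ and $E\cos\langle\xi,k\rangle\to1$ as $k\to0$, the expectation is asymptotic to $\log R_n$. The definition of $\delta_n$ then yields $n\le2C$ for all large $n$, a contradiction. ∎

**Proof of Proposition 5.8.** Necessity holds because translations preserve spreads. Conversely, symmetry of a non-negative width gives $w_\Gamma(u)\le2w_K(u)$ almost surely. After subtracting its Steiner point, $\Gamma$ is therefore uniformly bounded. By Theorem 3.1, $m=\operatorname{mid}_\Gamma-\operatorname{mid}_K$ is uniformly bounded in $\mathcal W$.

For each value of $\Gamma$, apply Lemma 7.1 to $q_1=e^{-im}-1$. One $\varepsilon$ serves for all values, because
$$\|\chi(\cdot/\varepsilon)q_1\|\le\|\chi\|\big(e^{2\varepsilon\|m\|_{\mathcal W}}-1\big).$$
The explicit formula in the lemma then makes $\mu_1$ a measurable function of $\Gamma$. Use it as the conditional law of $\xi$. As $\hat\mu_1e^{im}$ is real, $\langle\xi,u\rangle+m(u)$ is conditionally symmetric, and hence symmetric. ∎

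**Proof of Corollary 6.1.** Necessity is in Proposition 5.1. For sufficiency, Theorem 5.3 gives $\mathcal X+\xi\approx A+\eta$ and $\mathcal Y+\xi'\approx A+\eta'$ with the same $A$. Add an independent copy of $\eta'$ to the first translation and an independent copy of $\eta$ to the second. The same argument applies to finitely many variables, as in Example 6.2. ∎

**Proof of Theorem 6.3.** Let $K$ be a triangle in $\mathbb R^2\subset\mathbb R^p$ and let $L=\frac12(K+(-K))$. The function $m=s_K-s_L$ is odd and non-linear. It depends on two variables, so $m\in\mathcal W$ by Theorem 3.1. Theorem 4.1 gives $K+\xi\approx L+\eta$, where $\eta$ is symmetric with a positive density. In particular $D_{FT}(L;K+\xi)=1/2$, and the only median of $\langle\xi,u\rangle$ is $-m(u)$.

*Part 1.* For each $\mathcal X$, the function $D^*(\cdot;\mathcal X)$ is a positive multiple of $D_{FT}(\cdot;\mathcal X)$, unless both vanish identically. So it inherits all the properties that concern a fixed $\mathcal X$. Weak P1 holds because $U\mapsto M\cdot U+b$ is a bijection of $\mathcal F_c(\mathbb R^p)$.

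Let $D_T$ be the ordinary Tukey depth, so that $D_{FT}(\{x\};\{\xi\})=D_T(x;\xi)$. It attains a positive maximum $d$ at some point $x_0$ (see [10]). If $d\ge1/2$, then $\langle x_0,u\rangle$ is a median of $\langle\xi,u\rangle$ for every $u$, which would make $m$ linear. Hence $d<1/2$.

For any fuzzy set $U$ and $x\in U_1$ we have $s_U(u,1)\ge\langle x,u\rangle$, and so $D_{FT}(U;\{\xi\})\le D_T(x;\xi)\le d$. Using P1 for $D_{FT}$,
$$D^*(\{x_0\};\{\xi\})=d^2<d/2\le D^*(\{x_0\}+K;\{\xi\}+K).$$
Thus $D^*$ fails P1.

*Part 2.* Such a map would satisfy $\Theta(\{\xi\})+K=L$. Since $w_K=w_L$, all widths of $\Theta(\{\xi\})$ would vanish, and it would be a point. But the hexagon $L$ is not a translate of $K$. ∎

## 8. Concluding remarks

Under the assumptions of Theorem 5.3, F-symmetry in dimension at most three restricts the shapes only through their mean widths. So the notion allows far more models than normality does. It also says little about shape, and a center of F-symmetry need not resemble any of the data. From dimension four onwards, the irregularity of a typical convex set cannot be absorbed by the distribution of its position.

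The translations we construct are unbounded and may be large compared with the shapes. Heavy tails are sometimes unavoidable: if $\mathcal X+\xi$ is integrable, its center must be its Aumann mean, so Example 4.2 requires $E|\xi|=\infty$. In particular, our proof of Theorem 6.3 uses non-integrable variables, and its second part does not hold for integrable ones alone.

Two cases are not settled here. The first is that of bounded degenerate random sets with infinitely many shapes, in dimensions two and three. The second is that of random shapes with a continuum of membership grades. Example 5.7 shows that further constraints appear there already on the real line, and it would be interesting to describe them all.
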